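# Limits of Robust Identification in Randomized Experiments with Multivalued Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data refute the local average treatment effect (LATE) assumptions, a misspecification robust bound collects the identified sets of all maximal unrefuted sets of assumptions. Kédagni, Wu and Cui (2024) show that a randomized binary instrument gives at most two such sets, and they suggest handling multivalued instruments pair by pair. We study the version of this proposal in which exclusion and monotonicity can be dropped separately for each pair. The outcome and treatment are binary, and our lower bounds concern the worst case. If all pairs of $K$ instrument values are compared, the largest possible number of maximal sets is $2^{K^2/4+O(K\log K)}$. The same formula holds for the number of connected components of the bound for the defier shares. With two multivalued instruments varied one at a time, the bound for a single LATE can be any finite subset of $(-1,1]$ containing $1$. In that design, deciding whether the bound is positive is $\Pi_2^p$-complete. Hence, unless NP $=$ coNP, no mixed-integer linear program built in polynomial time always gives the sign of its lower endpoint. If the two assumptions must instead be dropped together, there are at most $2^{O(K\log K)}$ maximal sets and the sign problem is in coNP.

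**Keywords:** Instrumental variable, misspecification robust bound, partial monotonicity, exclusion restriction, computational complexity.

## 1 Introduction

A researcher whose model is refuted has to decide which assumptions to give up, and different decisions can support opposite conclusions. Masten and Poirier (2021) deal with this by weakening assumptions continuously. Li, Kédagni and Mourifié (2024) drop assumptions instead. They consider every maximal set of assumptions that the data allow, called a minimum data-consistent relaxation, and report the union of the identified sets.

Kédagni, Wu and Cui (2024), henceforth KWC, apply the second approach to the model of Imbens and Angrist (1994) with a binary instrument. They maintain random assignment and allow either exclusion or monotonicity to fail. There are then at most two relaxations, and they give explicit bounds for each. In their conclusion, they suggest reaching multivalued instruments by combining this method with the pairwise approach of Sun and Wüthrich (2022).

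This paper asks how much of the simplicity of the binary case survives. We take the direct form of the combination. Each compared pair of instrument values carries an exclusion assumption and a monotonicity assumption, and either may be dropped. Random assignment is maintained, and the outcome and treatment are binary.

First, we count the relaxations when all pairs of $K$ values are compared. The worst-case number is $2^{K^2/4+O(K\log K)}$. The bound for the vector of defier shares can also have $2^{K^2/4+O(K\log K)}$ connected components, so the count cannot be avoided by merging relaxations into fewer convex sets.

Second, we consider one LATE in a design with two multivalued instruments, where the compared values differ in one instrument. We construct data whose robust bound is a finite set prescribed by an arbitrary Boolean formula. It follows that deciding whether the bound is positive is $\Pi_2^p$-complete. This is so even if the pair of interest passes the usual validity test and the bound is known to be either $\{1\}$ or $\{-0.99,1\}$. Many NP-hard estimation problems can still be written as compact mixed-integer linear programs. For this problem, no such program can be constructed in polynomial time unless NP $=$ coNP.

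Third, we trace both results to the separate treatment of exclusion and monotonicity, which is the feature that KWC bring to the combination. If the two must be kept or dropped together for each pair, the count is at most $2^{O(K\log K)}$ and the sign problem is in coNP.

The closest lower bounds we know concern a fixed model. Boushehrian, Badri, Akbari and Kiyavash (2026) show that sharp bounds on the average treatment effect need a number of linear terms that is exponential in the size of the outcome support. In our results the outcome has two values, and the difficulty comes from the choice among models. Kaido and Ponomarev (2025) derive testable implications of a given set of support restrictions. Hounyo (2026) develops inference for unions over a finite list of relaxations. Penn et al. (2024) conjecture NP-hardness for a different problem, in which a budget limits the number of invalid instruments.

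In propositional logic, inference from all maximal consistent subsets of a set of formulas is $\Pi_2^p$-complete (Nebel, 1991; Eiter and Gottlob, 1992). We borrow from that work the use of mutually exclusive assumptions to represent a quantifier. There, however, the assumptions may be arbitrary formulas. Here they are fixed by the design, and only the distribution of the data can be chosen.

Section 2 sets out the model. Sections 3 and 4 treat the two designs, Section 5 examines the source of the complexity, and Section 6 concludes. The main proofs are in the appendix.

## 2 Analytical framework

Let $Y\in\{0,1\}$ be the outcome and $D\in\{0,1\}$ the treatment. The instrument $Z$ takes $K$ values, each with positive probability. With potential outcomes $Y_{dz}$ and potential treatments $D_z$, the model is
$$Y=Y_{DZ},\qquad D=D_Z .$$

**Assumption 1** (Random assignment). $Z$ is independent of $(Y_{0z},Y_{1z},D_z)_z$.

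We maintain Assumption 1 throughout. The data are $P=(P_z)_z$, where $P_z(y,d)=\mathbb P(Y=y,D=d\mid Z=z)$, and $p_z=\mathbb P(D=1\mid Z=z)$ is the propensity score. A law $Q$ of the latent vector *generates* $P$ if $(Y_{D_zz},D_z)$ has law $P_z$ for every $z$.

The other assumptions refer to a pair $e=\{z,z'\}$ of instrument values.

**Assumption 2** (Exclusion for a pair, $ER_e$). $Y_{dz}=Y_{dz'}$ almost surely, for $d=0,1$.

**Assumption 3** (Monotonicity for a pair, $MON_e$). Either $D_z\le D_{z'}$ almost surely, or $D_{z'}\le D_z$ almost surely.

Label the pair so that $p_z\le p_{z'}$. The parameters of interest are the defier share and, when $p_z<p_{z'}$, the complier effect:
$$p_{df}(e)=Q(D_z>D_{z'}),\qquad \theta_c(e)=\mathbb E_Q[Y_{1z}-Y_{0z}\mid D_z<D_{z'}].$$
These are the coordinates $p_{df}$ and $\theta_{0c}$ of the KWC parameter vector for the pair. Under $ER_e$, $\theta_c(e)$ is the usual LATE. For a law that generates $P$,
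$$MON_e\iff D_z\le D_{z'}\text{ a.s.}\iff p_{df}(e)=0. \tag{1}$$

A set $G$ of compared pairs gives the menu $A(G)=\{ER_e,MON_e:e\in G\}$. We study two designs.

* $G_{\rm all}$ consists of all pairs. The full menu is the Imbens–Angrist model.
* $G_{\rm par}$ applies when $Z=(Z_1,Z_2)$ has rectangular support, and consists of the pairs that differ in exactly one coordinate. The full menu is exclusion together with the partial monotonicity of Mogstad, Torgovitsky and Walters (2021).

**Definition 1** (Li, Kédagni and Mourifié, 2024). A set $S\subseteq A(G)$ is *data-consistent* if some law that satisfies $S$ generates $P$. It is a *minimum data-consistent relaxation* if it is maximal with this property. The *misspecification robust bound* $\Theta^*(\gamma)$ for a parameter $\gamma$ is the union of the identified sets for $\gamma$ over all minimum data-consistent relaxations.

We shorten these terms to *consistent*, *minimum relaxation* and *robust bound*. For $K=2$, this is the construction used by KWC.

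## 3 Robust bounds when all pairs are compared

Suppose $Q$ generates $P$ and satisfies a minimum relaxation $S$. By maximality, $Q$ violates every assumption in the menu outside $S$. So $S$ is determined by two objects: a partition of the instrument values that records exclusion, and a preorder that records monotonicity. Counting these objects gives an upper bound, and the following theorem shows that it is nearly attained.

For the menu $A(G_{\rm all})$, let $N_{\rm rel}(K)$ be the largest number of minimum relaxations over all $P$. Let $N_{\rm comp}(K)$ be the largest number of connected components of the robust bound for the vector $(p_{df}(e))_{e\in G_{\rm all}}$.

**Theorem 1.** *We have*
$$2^{K^2/4-O(K\log K)}\le N_{\rm comp}(K)\le N_{\rm rel}(K)\le 2^{K^2/4+O(K\log K)} .$$
*More explicitly, if $n\ge2$ is even and $h=K-n-2\lceil\log_2n\rceil\ge1$, then $N_{\rm comp}(K)\ge\binom{n}{n/2}^{h}$.*

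*Proof.* See Appendix A. ∎

For example, take twenty judges and $n=8$. The robust bound can then have at least $70^6>10^{11}$ components. A projection cannot increase the number of components, so the lower bound also applies to any parameter vector that includes the defier shares.

## 4 Robust bounds under partial monotonicity

A researcher may want only one effect and hope to obtain its bound without listing the relaxations. We now consider this question for the menu $A(G_{\rm par})$.

The argument rests on two situations that KWC distinguish. If exclusion is refuted for a pair, only monotonicity is available, and it places one treated group inside the other. If exclusion and monotonicity are consistent separately but not jointly, a relaxation must choose between them. We arrange the data so that one choice makes the two treated groups disjoint and the other makes them nested. Pairs of these two kinds serve as wires and switches, and their states determine the defier share of another pair.

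To state the result, let $\varphi(x,w)$ be a 3-CNF formula in variables $x_1,\dots,x_n,w_1,\dots,w_m$. That is, $\varphi$ is a conjunction of $q$ clauses, each a disjunction of at most three variables or their negations. Define
$$\mathcal U(\varphi)=\{s\in\{0,1\}^n:\ \varphi(s,w)\text{ is false for every }w\in\{0,1\}^m\}.$$

**Theorem 2.** *Let $\varphi$ be as above and let $\alpha\in[0,\infty)^n$ be nonzero. There are data $P$ with two instruments and $K=O((n+m+q)^3)$ support points, and a pair $e^*\in G_{\rm par}$, such that the following hold for the menu $A(G_{\rm par})$.*

1. *The set $\{ER_{e^*},MON_{e^*}\}$ is consistent, and the Wald ratio for $e^*$ equals $1$.*
2. *Every minimum relaxation contains $ER_{e^*}$ and point identifies $\theta_c(e^*)$.*
3. *The robust bound is*
$$\Theta^*(\theta_c(e^*))=\{1\}\cup\Big\{\frac{1-\alpha's}{1+\alpha's}:\ s\in\mathcal U(\varphi)\Big\}. \tag{2}$$

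*If $\alpha$ is rational, then $P$ is rational and can be computed from $(\varphi,\alpha)$ in polynomial time.*

*Proof.* See Appendix B. ∎

Equation (2) is an equality, so the proof must control every relaxation, including those that disable part of the construction. The data are designed so that all such relaxations return the Wald ratio.

**Corollary 1.** *With two instruments and the menu $A(G_{\rm par})$, every finite subset of $(-1,1]$ that contains $1$ is the robust bound for a LATE under some $P$. Moreover, such a bound can consist of $2^n$ points with $K=O(n^3)$.*

*Proof.* For the set $\{1\}$, take a formula with $\mathcal U(\varphi)=\emptyset$. For $\{1,t_1,\dots,t_n\}$ with each $t_i<1$, put $\alpha_i=(1-t_i)/(1+t_i)$. Choose $\varphi$ so that $\varphi(s,\cdot)$ is satisfiable exactly when $s$ has at least two ones. Any Boolean condition on $s$ can be written this way, using one $w$ variable for each gate of a circuit. For the second claim, take $\varphi=w_1\wedge\neg w_1$ and $\alpha_i=2^{i-1}$. ∎

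We turn to computation. The problem SIGN takes rational data $P$ and a compared pair $e$ with distinct propensity scores. It asks whether $\Theta^*(\theta_c(e))\subset(0,\infty)$.

The class $\Pi_2^p$ lies at the second level of the polynomial hierarchy. It contains NP and coNP and is believed to be larger than both. Deciding whether $\mathcal U(\varphi)=\emptyset$ is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976).

**Theorem 3.** *With two instruments and the menu $A(G_{\rm par})$, SIGN is $\Pi_2^p$-complete. For each fixed rational $\varepsilon\in(0,1)$, it remains $\Pi_2^p$-hard on inputs whose robust bound is either $\{1\}$ or $\{-1+\varepsilon,1\}$.*

**Corollary 2.** *Suppose NP $\ne$ coNP and fix $\delta\in[0,1)$. In the design of Theorem 3, no polynomial-time algorithm converts every input $(P,e)$ into a mixed-integer linear program whose optimal value is within $\delta$ of the lower endpoint of $\Theta^*(\theta_c(e))$.*

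*Proof.* See Appendix C for both results. ∎

The range of $\delta$ cannot be enlarged, since the constant $0$ is within $1$ of every possible endpoint. The step from hardness at the second level to the absence of compact integer programs is standard; see Woeginger (2021).

### 4.1 Numerical illustration

The basic mechanism appears with two binary instruments. Table 1 gives $P_z(y,d)$.

**Table 1:** A design with two binary instruments

| $z$ | $P_z(0,0)$ | $P_z(1,0)$ | $P_z(0,1)$ | $P_z(1,1)$ |
|---|---|---|---|---|
| $(0,0)$ | 0.05 | 0.80 | 0.15 | 0 |
| $(1,0)$ | 0 | 0.80 | 0.15 | 0.05 |
| $(0,1)$ | 0.85 | 0 | 0.15 | 0 |
| $(1,1)$ | 0.80 | 0 | 0 | 0.20 |

The pair $e^*=\{(0,0),(1,0)\}$ satisfies the inequalities of Balke and Pearl (1997) and Kitagawa (2015). Applied to this pair alone, the KWC procedure reports the Wald ratio, which is $1$.

Exclusion is refuted for both pairs that vary $Z_2$, because $\mathbb E[Y_{0z}]\ge0.8$ when $z_2=0$ and $\mathbb E[Y_{0z}]\le0.2$ when $z_2=1$. The remaining pair $e'=\{(0,1),(1,1)\}$ is a switch. Under $ER_{e'}$, no one is treated at both of its values, so $MON_{e'}$ fails.

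There are four minimum relaxations, and each contains $ER_{e^*}$. One keeps all four monotonicity assumptions. The others keep $ER_{e'}$ and two of the three monotonicity assumptions other than $MON_{e'}$. In the one that drops $MON_{e^*}$, the treated groups at $(0,0)$ and $(1,0)$ equal those at $(0,1)$ and $(1,1)$, so they are disjoint. Then $p_{df}(e^*)=0.15$ and $\theta_c(e^*)=-1/2$. The robust bound is therefore $\{-1/2,\,1\}$.

## 5 The source of the complexity

Sun and Wüthrich (2022) classify each pair as valid or invalid as a whole. With random assignment maintained, this corresponds to the bundled menu $\{ER_e\wedge MON_e:e\in G\}$, to which Definition 1 applies unchanged.

**Proposition 1.** *For a binary outcome and any $G$, the bundled menu has at most $(8K^2+1)^{8K}$ minimum relaxations, and its SIGN problem is in coNP.*

The two menus describe the same full model. They differ because the KWC menu lets monotonicity link instrument values that do not share potential outcomes. Under the bundled menu, linked values share one vector of potential outcomes, and consistency reduces to a linear program in $8K$ unknowns.

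Our constructions use empty cells and tied propensity scores. The next result shows that the families of relaxations they produce do not depend on these features.

**Proposition 2.** *Fix $G$ and $P$. Every neighborhood of $P$ contains a nonempty open set of data distributions that have positive cells, distinct propensity scores, and exactly the same consistent subsets of $A(G)$ as $P$.*

*Proof.* See Appendix D for both propositions. ∎

The appendix also shows two consequences. The lower bound of Theorem 1 holds on an open set of distributions. There are also open sets on which the robust bound is arbitrarily close to (2) in Hausdorff distance.

## 6 Conclusion

With a binary instrument, allowing exclusion and monotonicity to fail separately requires the researcher to examine at most two models. When the same freedom is given to every pair of $K$ values, the worst-case number is $2^{K^2/4+O(K\log K)}$. With two multivalued instruments varied one at a time, deciding whether the bound for one LATE is positive is $\Pi_2^p$-complete. A tractable general method for that design would need further structure, such as a priority order on the assumptions or restrictions on the data.

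These are worst-case results. The examples behind Theorem 3 have many instrument values and small propensity scores, and a given application may be easy. We have not determined whether SIGN is hard for the menu $A(G_{\rm all})$, although it belongs to $\Pi_2^p$. Nor have we studied continuous instruments.

## Appendix A: Proof of Theorem 1

Throughout the appendix, relations between events hold up to null sets.

**Upper bound.** A minimum relaxation is the set of all assumptions in the menu that some law $Q$ satisfies. It is therefore determined by the equivalence relation "$(Y_{0z},Y_{1z})=(Y_{0z'},Y_{1z'})$ a.s." and the preorder "$D_z\le D_{z'}$ a.s."

There are at most $K^K$ equivalence relations. A preorder is an equivalence relation together with a partial order on its classes. Kleitman and Rothschild (1975) prove that the number of partial orders on $K$ labeled points is $2^{K^2/4+3K/2+O(\log K)}$. Multiplying by $K^{2K}$ gives the upper bound.

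**Components.** By (1), the laws that generate $P$ and satisfy a minimum relaxation $S$ form a nonempty polytope. The defier shares are linear on it, so their identified set is compact and convex. This gives $N_{\rm comp}\le N_{\rm rel}$.

By maximality, at every point of this identified set, $p_{df}(e)=0$ if and only if $MON_e\in S$. Group the minimum relaxations by the monotonicity assumptions they contain. The groups divide the robust bound into finitely many disjoint nonempty compact sets. Hence
$$\#\{\text{components}\}\ \ge\ \#\big\{\{e:MON_e\in S\}:\ S\text{ a minimum relaxation}\big\}. \tag{3}$$

**Lower bound.** Let $r=\lceil\log_2n\rceil$, and let $\ell_j$ be the $j$th binary digit of $\ell\in\{0,\dots,n-1\}$. Use three kinds of instrument values:

* $n$ values $a_\ell$, each with propensity score $1/n$;
* $2r$ values $b_{jt}$, for $1\le j\le r$ and $t\in\{0,1\}$, with propensity score $\#\{\ell:\ell_j=t\}/n$;
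* $h$ values $c_k$, each with propensity score $1/2$.

Let $Y=D$ at the values $b_{j1}$, and $Y=0$ at all other values. This defines $P$. Write $E_z=\{D_z=1\}$.

Let $S_0$ contain exclusion for every pair $\{b_{j0},b_{j1}\}$ and monotonicity for every pair $\{a_\ell,b_{j\ell_j}\}$. Under $S_0$, the events $E_{b_{j0}}$ and $E_{b_{j1}}$ are disjoint, because their common treated outcome is $0$ on the first and $1$ on the second. Also $E_{a_\ell}\subseteq E_{b_{j\ell_j}}$ by (1). Distinct indices differ in some digit, so the events $E_{a_\ell}$ are pairwise disjoint.

Monotonicity for $\{a_\ell,c_k\}$ means $E_{a_\ell}\subseteq E_{c_k}$. For each $k$, a consistent superset of $S_0$ can therefore contain this assumption for at most $n/2$ indices $\ell$.

Now choose sets $H_1,\dots,H_h\subset\{0,\dots,n-1\}$ of size $n/2$. Let $S_H$ be $S_0$ together with monotonicity for all pairs $\{a_\ell,c_k\}$ with $\ell\in H_k$. To see that $S_H$ is consistent, draw $L$ uniformly from $\{0,\dots,n-1\}$ and put
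$$D_{a_\ell}=\mathbf 1\{L=\ell\},\qquad D_{b_{jt}}=\mathbf 1\{L_j=t\},\qquad D_{c_k}=\mathbf 1\{L\in H_k\}.$$
Set $Y_{1b_{j0}}=Y_{1b_{j1}}=L_j$, and set all other potential outcomes to $0$. This law generates $P$ and satisfies $S_H$.

Extend $S_H$ to a minimum relaxation. The extension contains monotonicity for $\{a_\ell,c_k\}$ exactly when $\ell\in H_k$. By (3), there are at least $\binom n{n/2}^h$ components. Finally, take $n=2\lfloor K/4\rfloor$ and use $\binom n{n/2}\ge2^n/(n+1)$ and $h\ge K/2-O(\log K)$. ∎

## Appendix B: Proof of Theorem 2

We first turn a system of nested and disjoint sets into data, and then build such a system from $(\varphi,\alpha)$. Encoding satisfiability by events with prescribed probabilities goes back to Georgakopoulos, Kavvadias and Papadimitriou (1988) and Pitowsky (1991). Making every part of a construction indispensable is in the spirit of Papadimitriou and Wolfe (1988).

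### B.1 From networks to data

A *network* is a finite graph without loops or isolated vertices, in which parallel edges are allowed. Each vertex $u$ has a mass $\mu(u)\ge0$. Each edge is a *wire*, a *switch* or the *target*. The endpoints of a switch have positive mass. There is exactly one target $f^*$, and its endpoints $u_0,u_1$ satisfy $\mu(u_1)=\mu(u_0)+1$.

Let $J$ be a set of switches. A *$J$-layout* assigns to each vertex a set $E_u\subset\mathbb R$ of Lebesgue measure $\mu(u)$, subject to two conditions:

* on each switch in $J$, the two sets are disjoint;
* on each wire and each switch outside $J$, the set with the smaller mass is contained in the other (so equal masses give equal sets).

The target imposes no condition. The *excess* of the layout is the measure of $E_{u_0}\setminus E_{u_1}$.

**The data.** Let $Z_1$ range over the vertices and $Z_2$ over the edges. Put $\Lambda=3K\sum_u\mu(u)$ and
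$$p_{(u,f)}=\begin{cases}\mu(u)/\Lambda&\text{if $u$ is an endpoint of $f$,}\\0&\text{otherwise.}\end{cases}$$
Every propensity score is at most $1/(3K)$. An edge $f$ with endpoints $u,u'$ gives the pair $e_f=\{(u,f),(u',f)\}\in G_{\rm par}$. Write $e^*=e_{f^*}=\{z_0,z_1\}$, where $z_t=(u_t,f^*)$.

Partition the instrument values into *blocks*. The pair $e^*$ is a block, the pair $e_f$ of each switch is a block, and every other value is a block by itself. Give the blocks distinct *baselines* $b\in\{1/K,2/K,\dots,1\}$, with $b=1$ for $e^*$. The outcome distributions are as follows.

* Outside $e^*$, $\mathbb P(Y=1\mid D=0,Z=z)$ is the baseline of the block of $z$. The treated have $Y=0$, except at one chosen value of each switch, where they have $Y=1$.
* At $z_0$, the treated have $Y=0$, and $P_{z_0}(0,0)=1/\Lambda$.
* At $z_1$, the untreated have $Y=1$, and $P_{z_1}(1,1)=1/\Lambda$.

Thus $\mathbb E[Y\mid Z=z_0]=1-p_{z_1}$ and $\mathbb E[Y\mid Z=z_1]=1-p_{z_1}+1/\Lambda$. Since $p_{z_1}-p_{z_0}=1/\Lambda$, the Wald ratio is $1$.

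For a set $J$ of switches, let $G_J=\{e^*\}\cup\{e_f:f\in J\}$ and define
$$S(J)=\{ER_e:e\in G_J\}\cup\{MON_e:e\in G_{\rm par}\setminus G_J\},\qquad S^+(J)=S(J)\cup\{MON_{e^*}\}.$$

**Lemma 1.** *The following hold for these data.*

*(a) Every consistent set is contained in some $S^+(J)$.*

*(b) Every consistent set remains consistent when $ER_{e^*}$ is added.*

*(c) If $Q$ generates $P$ and satisfies $ER_{e^*}$, then $\theta_c(e^*)=(1-\rho)/(1+\rho)$, where $\rho=\Lambda\,p_{df}(e^*)$.*

*(d) Some law generates $P$, satisfies $S(J)$ and has $\Lambda\,p_{df}(e^*)=\rho$ if and only if some $J$-layout has excess $\rho$.*

*Proof.* (a) Let $z\notin e^*$ have baseline $b$. Then
$$(1-p_z)b\le\mathbb E[Y_{0z}]\le(1-p_z)b+p_z .$$
For $z\in e^*$, we have $\mathbb E[Y_{0z}]\ge P_z(1,0)=1-p_{z_1}$. In both cases, $\mathbb E[Y_{0z}]$ is within $1/(3K)$ of the baseline. Distinct baselines differ by at least $1/K$, so exclusion is refuted for any two values in different blocks.

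For a switch $f$, $ER_{e_f}$ makes the two treated events disjoint, because their observed outcomes differ. Both events have positive probability, so $MON_{e_f}$ then fails. A consistent set $S$ is therefore contained in $S^+(J)$, where $J$ is the set of switches with $ER_{e_f}\in S$.

(b) Take a law that generates $P$ and satisfies $S$. The event $\{D_{z_0}<D_{z_1}\}$ has probability at least $1/\Lambda$. Enlarging the probability space if necessary, choose a subevent $R$ of probability $1/\Lambda$. Redefine
$$Y_{1z}=\mathbf 1_R,\qquad Y_{0z}=1-\mathbf 1_R\qquad(z\in e^*). \tag{4}$$
This reproduces $P_{z_0}$ and $P_{z_1}$ and satisfies $ER_{e^*}$. No potential treatment changes. By (a), no other exclusion assumption in $S$ involves $z_0$ or $z_1$, so $S$ still holds.

(c) Defiers are treated at $z_0$ and untreated at $z_1$. Their treated outcome is therefore $0$, their untreated outcome is $1$, and their effect is $-1$. The shares of defiers and compliers are $\rho/\Lambda$ and $(1+\rho)/\Lambda$. Decomposing the intent-to-treat effect gives
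$$\frac1\Lambda=\frac{1+\rho}{\Lambda}\,\theta_c(e^*)+\frac\rho\Lambda .$$

(d) Suppose a law generates $P$ and satisfies $S(J)$. Fix a vertex $u$. The values $(u,f)$ with $f$ incident to $u$ have equal propensity scores, and $S(J)$ contains monotonicity for any two of them. Their treated events thus equal a single event $E_u$. By (1) and the proof of (a), these events are nested or disjoint as a $J$-layout requires. Represent the atoms of the finite algebra they generate by disjoint intervals, with lengths $\Lambda$ times their probabilities. This gives a $J$-layout with excess $\Lambda\,p_{df}(e^*)$.

Conversely, take a $J$-layout. Draw $\omega$ uniformly from a set of measure $\Lambda$ that contains every $E_u$. Put $D_{(u,f)}=\mathbf 1\{\omega\in E_u\}$ if $u$ is an endpoint of $f$, and $D_{(u,f)}=0$ otherwise. A compared pair either contains a value at which no one is treated, or has identical potential treatments, or is some $e_f$. So all monotonicity assumptions in $S(J)$ hold.

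It remains to define the outcomes. On $e^*$, use (4). Elsewhere put $Y_{0z}=\mathbf 1\{V\le b\}$, where $b$ is the baseline and $V$ is uniform on $[0,1]$ and independent of $\omega$. For a switch $f\in J$ with chosen value $(u,f)$, put $Y_{1z}=\mathbf 1\{\omega\in E_u\}$ at both values in $e_f$. This matches the data because the two treated events are disjoint. At every remaining value, let $Y_{1z}$ be the constant observed among the treated, or $0$ if no one is treated. The resulting law generates $P$, satisfies $S(J)$ and has the required defier share. ∎

### B.2 The network for $(\varphi,\alpha)$

Introduce Boolean variables $c_1,\dots,c_n$ and $y$ in addition to $x$ and $w$. List all these variables as $v_1,\dots,v_N$, where $N=2n+m+1$. Add further variables $g_0,\dots,g_N$, called *flags*.

A *constraint* consists of a set of variables, its scope, and a list of permitted assignments to them. We use four families.

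* **(C1)** For each clause of $\varphi$: if $g_0=1$, the clause is true. The scope is $g_0$ and the variables of the clause.
* **(C2)** For $k=1,\dots,N$: $g_k\le g_{k-1}$. The scope is $\{g_{k-1},g_k,v_k\}$, although $v_k$ is unrestricted.
* **(C3)** For $i=1,\dots,n$: if $g_N=0$ and $c_i=1$, then $y=x_i$. The scope is $\{g_N,c_i,y,x_i\}$.
* **(C4)** One constraint with scope $\{y\}$, which permits both values.

Every variable lies in the scope of some constraint in (C2). Let $r_\kappa\ge1$ be the number of assignments permitted by constraint $\kappa$. Put $a=\sum_i\alpha_i>0$ and $M=a+(a+1)\sum_\kappa r_\kappa$. The vertices are listed below.

| Vertex | Index | Mass |
|---|---|---|
| $W$ | | $a$ |
| $I_i$ | $i=1,\dots,n$ | $\alpha_i$ |
| $X_{\kappa\sigma}$ | constraint $\kappa$, permitted assignment $\sigma$ | $a+1$ |
| $U_\kappa$ | constraint $\kappa$ | $(a+1)r_\kappa$ |
| $T_v$ | variable $v$, including flags | $M$ |
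| $F_v$ | variable $v$, including flags | $2M$ |

We use the same symbol for a vertex and for its set in a layout. There is one wire for each inclusion below. In every case, the mass on the left is at most the mass on the right.
$$
\begin{aligned}
&W\subseteq U_\kappa,\qquad X_{\kappa\sigma}\subseteq U_\kappa,\\
&X_{\kappa\sigma}\subseteq T_v\ \text{ if }\sigma(v)=1,\qquad X_{\kappa\sigma}\subseteq F_v\ \text{ if }\sigma(v)=0\qquad(v\text{ in the scope of }\kappa),\\
&I_i\subseteq W,\qquad I_i\subseteq T_{c_i},\qquad I_i\subseteq F_{c_k}\quad(k\ne i).
\end{aligned}
$$
A switch joins $T_v$ to $F_v$ for each variable $v$, and a switch joins $W$ to $T_{x_i}$ for each $i$. The target joins $u_0=W$ to $u_1=X_*$, where $X_*$ is the vertex of (C4) for the assignment $y=0$.

All scopes have at most four variables. So there are $O(n+m+q)$ vertices and $O(n^2+m+q)$ edges. This proves the claims about $K$ and about computing $P$.

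We describe a set $J$ of switches by a pair $(s,B)$. Put $s_i=0$ if the switch between $W$ and $T_{x_i}$ is in $J$, and $s_i=1$ otherwise. Let $B$ be the set of variables $v$ for which the switch between $T_v$ and $F_v$ is not in $J$. Besides the wires, an $(s,B)$-layout must satisfy
$$
\begin{aligned}
&W\subseteq T_{x_i}\ \text{ if }s_i=1, &&W\cap T_{x_i}=\emptyset\ \text{ if }s_i=0,\\
&T_v\subseteq F_v\ \text{ if }v\in B, &&T_v\cap F_v=\emptyset\ \text{ if }v\notin B .
\end{aligned}\tag{5}
$$

**Lemma 2.** *Fix $(s,B)$. Let $\beta^1,\dots,\beta^n$ be assignments to all variables, with $\beta^i(x)=s$ and $\beta^i(c_k)=\mathbf 1\{k=i\}$. Suppose that each constraint is either satisfied by every $\beta^i$, or permits two assignments that differ in exactly one variable, which belongs to $B$. Then there is an $(s,B)$-layout with excess $\sum_i\alpha_i\beta^i(y)$.*

*Proof.* Call a set *fresh* if it is disjoint from all sets chosen before it. Choose disjoint sets $I_i$ of measure $\alpha_i$, and let $W$ be their union.

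Suppose every $\beta^i$ satisfies $\kappa$. Let $X_{\kappa\sigma}$ be the union of those $I_i$ for which $\beta^i$ restricts to $\sigma$, enlarged by a fresh set to measure $a+1$. These $r_\kappa$ sets are disjoint and cover $W$. Let $U_\kappa$ be their union.

For any other constraint $\kappa$, give the two special assignments one common fresh set of measure $a+1$. Give each remaining permitted assignment its own fresh set of that measure. Let $U_\kappa$ be the union of these sets, $W$, and a fresh set of measure $1$. Its measure is $(r_\kappa-1)(a+1)+a+1$, as required.

For each variable $v$, let $T'_v$ be the union of the $I_i$ with $\beta^i(v)=1$ and the $X_{\kappa\sigma}$ with $\sigma(v)=1$. Define $F'_v$ in the same way with the value $0$. Both sets have measure at most $M$.

If $v\notin B$, then $T'_v$ and $F'_v$ are disjoint. Indeed, a point of $I_i$ lies in $X_{\kappa\sigma}$ only if $\sigma$ agrees with $\beta^i$. A point outside $W$ lies in at most one $X_{\kappa\sigma}$, or in exactly two whose assignments agree outside $B$.

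Enlarge $T'_v$ by a fresh set to obtain $T_v$ of measure $M$. To obtain $F_v$ of measure $2M$, add a fresh set to $F'_v$ if $v\notin B$, and to $F'_v\cup T_v$ if $v\in B$. All wires and the second line of (5) now hold. For every $v$, the set $T_v\cap W$ is the union of the $I_i$ with $\beta^i(v)=1$, which gives the first line of (5).

Every assignment satisfies (C4). So $W\setminus X_*$ is the union of the $I_i$ with $\beta^i(y)=1$, and the excess is as claimed. ∎

**Lemma 3.** *The network has the following properties.*

*(a) Every $(s,B)$ has a layout.*

*(b) If $s\notin\mathcal U(\varphi)$ or $B\ne\emptyset$, some $(s,B)$-layout has excess $0$.*

*(c) If $s\in\mathcal U(\varphi)$, every $(s,\emptyset)$-layout has excess $\alpha's$.*

*Proof.* For (a) and (b) we apply Lemma 2, so we need only specify $w$, $y$ and the flags.

(a) Set all flags to $0$, choose $w$ arbitrarily and put $\beta^i(y)=s_i$. All constraints are satisfied.

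(b) If $s\notin\mathcal U(\varphi)$, choose $w$ so that $\varphi(s,w)$ is true, set all flags to $1$ and put $y=0$. Again all constraints are satisfied.

If $v\in B$, choose $k$ so that $v$ lies in the scope of the $k$th constraint in (C2). Set
$$g_0=\dots=g_{k-1}=0,\qquad g_k=\dots=g_N=1,\qquad y=0,$$
with $w$ arbitrary. Only that constraint fails. It permits $(g_{k-1},g_k)\in\{(0,0),(1,0),(1,1)\}$ with either value of $v_k$. So, whichever of its three variables $v$ is, it permits two assignments that differ only in $v$. Lemma 2 applies.

(c) Take any $(s,\emptyset)$-layout. Then $T_v\cap F_v=\emptyset$ for every $v$. For fixed $\kappa$, two distinct assignments differ in some variable, so the sets $X_{\kappa\sigma}$ are pairwise disjoint. Their total measure equals that of $U_\kappa$. They therefore partition $U_\kappa$ and cover $W$. In the same way, the sets $I_i$ partition $W$.

For $\omega\in W$, define an assignment by $\beta_\omega(v)=\mathbf 1\{\omega\in T_v\}$. If $\omega\in X_{\kappa\sigma}$, then $\beta_\omega$ restricts to $\sigma$. Hence $\beta_\omega$ satisfies all constraints for almost every $\omega\in W$.

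By (5), $\beta_\omega(x)=s$. Since $s\in\mathcal U(\varphi)$, (C1) gives $g_0=0$, and (C2) then gives $g_N=0$. On $I_i$ we have $c_i=1$, so (C3) gives $y=s_i$. By (C4), a point of $W$ lies outside $X_*$ exactly when $y=1$. The excess is therefore $\sum_i\alpha_is_i$. ∎

### B.3 Completion of the proof

By Lemma 1(b), every minimum relaxation $S$ contains $ER_{e^*}$. There are two cases.

*Case 1: $MON_{e^*}\in S$.* Lemma 1(c) gives the identified set $\{1\}$. This case occurs, because $S^+(J)$ is consistent whenever $B\ne\emptyset$, by Lemmas 3(b) and 1(d). Together with the Wald ratio computed in Section B.1, this also proves part 1.

*Case 2: $MON_{e^*}\notin S$.* By Lemma 1(a), $S\subseteq S(J)$ for some $J=(s,B)$. The set $S(J)$ is consistent by Lemmas 3(a) and 1(d). Maximality then implies that $S=S(J)$ and that $S^+(J)$ is inconsistent. Lemma 3(b) forces $B=\emptyset$ and $s\in\mathcal U(\varphi)$. By Lemmas 3(c), 1(d) and 1(c), the identified set is the single point $(1-\alpha's)/(1+\alpha's)$.

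This proves part 2 and shows that the robust bound contains $1$ and is contained in the right side of (2).

For the reverse inclusion, let $s\in\mathcal U(\varphi)$. If $\alpha's=0$, the corresponding point is $1$. Otherwise take $J=(s,\emptyset)$ and extend the consistent set $S(J)$ to a minimum relaxation. Every law that generates $P$ and satisfies the extension also satisfies $S(J)$. It therefore has $\theta_c(e^*)=(1-\alpha's)/(1+\alpha's)$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

**Hardness.** Given $\varphi$, add a variable to $x$ that appears in no clause. Give it weight $(2-\varepsilon)/\varepsilon$, and give all other $x$ variables weight $0$. By (2), the robust bound is $\{1\}$ if $\mathcal U(\varphi)=\emptyset$, and $\{-1+\varepsilon,1\}$ otherwise. The data are computed in polynomial time.

**Membership.** This part holds for any $G$. By (1), a set $S$ only restricts the support of $Q$, and one can check in polynomial time whether a given latent vector is allowed. The laws that generate $P$ and satisfy $S$ form a polytope defined by nonnegativity and $4K$ equations with coefficients in $\{0,1\}$.

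A vertex of this polytope has at most $4K$ nonzero entries. By Cramer's rule, these entries have polynomial bit length. A consistent set therefore has a short certificate of consistency, as in Georgakopoulos, Kavvadias and Papadimitriou (1988).

The complier share is at least $p_{z'}-p_z>0$. So $\theta_c(e)\le0$ if and only if
$$\mathbb E_Q\big[(Y_{1z}-Y_{0z})\mathbf 1\{D_z<D_{z'}\}\big]\le0 .$$
This expression is linear in $Q$, so its minimum is attained at a vertex.

The answer to SIGN is thus negative exactly when there exist a set $S$ and a certificate for it with $\theta_c(e)\le0$, such that no proper superset of $S$ has a certificate. This is an existential quantifier followed by a universal one, over strings of polynomial length, with a polynomial-time condition. Hence SIGN is in $\Pi_2^p$. ∎

**Proof of Corollary 2.** Suppose such an algorithm exists. Apply it to the hard inputs above, with a rational $\varepsilon\in(0,1-\delta)$. The optimal value is positive if $\mathcal U(\varphi)=\emptyset$ and negative otherwise.

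Feasibility of a rational mixed-integer linear system is in NP (Conforti, Cornuéjols and Zambelli, 2014, Chapter 4). For minimization programs, add the constraint that the objective is at most $0$. This places the problem "$\mathcal U(\varphi)\ne\emptyset$" in NP. For maximization programs, the opposite constraint places "$\mathcal U(\varphi)=\emptyset$" in NP. Both problems are coNP-hard, so either convention yields NP $=$ coNP. ∎

## Appendix D: Proofs for Section 5

### D.1 Proof of Proposition 1

Identify a subset of the bundled menu with a set $G'\subseteq G$. For $u\in\{0,1\}^2$, let $\pi_z(u,d)$ stand for $Q((Y_{0z},Y_{1z})=u,\ D_z=d)$. We claim that $G'$ is consistent if and only if some nonnegative $\pi\in\mathbb R^{8K}$ reproduces $P$ and satisfies
$$\pi_z(u,0)+\pi_z(u,1)=\pi_{z'}(u,0)+\pi_{z'}(u,1),\qquad \pi_z(u,1)\le\pi_{z'}(u,1) \tag{6}$$
for every $u$ and every $\{z,z'\}\in G'$, labeled so that $p_z\le p_{z'}$.

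Necessity follows from exclusion and (1). For sufficiency, treat the connected components of $G'$ independently, counting isolated values as components. Within one component, $\nu(u)=\pi_z(u,0)+\pi_z(u,1)$ does not depend on $z$. Draw $U\sim\nu$ and an independent $V$ uniform on $[0,1]$. For all $z$ in the component, put
$$(Y_{0z},Y_{1z})=U,\qquad D_z=\mathbf 1\{V\le\pi_z(U,1)/\nu(U)\}.$$
This law generates $P$ and satisfies $G'$, which proves the claim.

A maximal $G'$ consists of all pairs in $G$ for which (6) holds at its solution $\pi$. It is therefore determined by the signs of at most $4K^2$ linear forms on $\mathbb R^{8K}$.

Let $\psi(j,d)$ be the largest number of sign vectors of $j$ affine forms on $\mathbb R^d$. A new hyperplane splits each face that it crosses into three, so $\psi(j,d)\le\psi(j-1,d)+2\psi(j-1,d-1)$. Induction gives
$$\psi(j,d)\le\sum_{i\le d}2^i\binom ji\le(2j+1)^d ,$$
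and the count follows.

A negative answer to SIGN is certified by a set $G'$ and a vertex law with $\theta_c(e)\le0$, as in Appendix C. Maximality of $G'$ can now be checked with at most $|G|$ linear programs of polynomial size. So SIGN is in coNP. ∎

### D.2 Proof of Proposition 2

The laws that satisfy a given $S$ form a compact set. Hence the data for which $S$ is consistent form a closed set. There are finitely many sets $S$, so all those that are inconsistent at $P$ remain inconsistent near $P$.

Order the instrument values as $z_1,\dots,z_K$, with nondecreasing propensity scores. Let $\mathcal O$ consist of the data $P^\circ$ with positive cells such that, for each $y$, $P^\circ_{z_k}(y,1)$ is strictly increasing in $k$ and $P^\circ_{z_k}(y,0)$ is strictly decreasing in $k$. This set is nonempty and open in the space of data distributions.

Each $P^\circ\in\mathcal O$ is generated by a law $Q^\circ$ that satisfies exclusion for all pairs and $D_{z_1}\le\dots\le D_{z_K}$. To construct it, consider the units first treated at $z_k$, for $2\le k\le K$. Give their treated and untreated outcomes the mass functions
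$$P^\circ_{z_k}(\cdot,1)-P^\circ_{z_{k-1}}(\cdot,1)\qquad\text{and}\qquad P^\circ_{z_{k-1}}(\cdot,0)-P^\circ_{z_k}(\cdot,0),$$
which have the same total. Use $P^\circ_{z_1}(\cdot,1)$ for the treated outcome of always-takers and $P^\circ_{z_K}(\cdot,0)$ for the untreated outcome of never-takers. Their other outcomes are arbitrary.

Suppose $Q$ generates $P$ and satisfies $S$. By (1), each monotonicity assumption in $S$ holds in the same direction under $Q$ and $Q^\circ$. Hence $(1-t)Q+tQ^\circ$ satisfies $S$ and generates $(1-t)P+tP^\circ$. For small $t>0$, the open set $(1-t)P+t\mathcal O$ therefore has all the stated properties. ∎

**Consequences.** The right side of (3) depends only on the family of minimum relaxations. So the lower bound of Theorem 1 holds throughout such an open set.

For the data of Theorem 2, fix a minimum relaxation $S$. Take any sequence of laws that satisfy $S$ and generate data in these open sets, with $t\to0$. Every limit point satisfies $S$ and generates $P$. The complier share for $e^*$ stays bounded away from $0$, so $\theta_c(e^*)$ converges to the point that $S$ identifies at $P$. There are finitely many minimum relaxations, and each has a nonempty identified set. The robust bounds therefore converge to (2) in Hausdorff distance, uniformly over $P^\circ\in\mathcal O$.
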